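# Rank Collapse in PAC-Bayesian Meta-Learning: From $L$ Monte Carlo Samples to $\log L$ Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** PAC-Bayesian meta-learning selects a prior by the marginal likelihood it gives to related tasks. For neural networks, the PACOH-NN algorithm of Rothfuss et al. (2023) estimates this likelihood from $L$ samples of the prior, and the resulting objective remains a valid bound. We ask which prior this objective selects. For Gaussian tasks, we prove that it selects a singular one. If the task variances decay as $k^{-b}$ and the tasks have enough data, every optimal prior lies exactly in a subspace of dimension $O(\log L)$, whatever the ambient dimension. This holds even when the optimization ranges over all probability measures. For the diagonal Gaussian priors used in practice, we determine the rank sharply: it is $(2/b+o(1))\log L$. Consequently, the excess transfer error stays above a constant times $(\log L)^{1-b}$, even with unlimited tasks and arbitrarily many examples per task. Learning each task in isolation drives this error to zero.

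**Keywords:** Meta-Learning, PAC-Bayes, Monte Carlo Objectives, Negative Transfer, Rate-Distortion Theory

## 1. Introduction

A good prior tells a learner in which directions tasks differ. Meta-learning tries to obtain this information from related datasets. Rothfuss et al. (2021, 2023) show that the best PAC-Bayesian guarantee in their framework is attained by a distribution over priors, the *PAC-optimal hyper-posterior* (PACOH), which scores each prior by its marginal likelihoods on the training tasks.

These likelihoods are rarely tractable. PACOH-NN therefore draws $L$ hypotheses from the prior and takes the logarithm of their average likelihood, with $L=5$ in the published experiments. Its authors show that this preserves the bound in expectation, that $L=1$ amounts to pooling the tasks, and that $L\to\infty$ restores the exact objective. This leaves a natural question: *which prior is learned with a finite $L\ge2$?*

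We answer it for Gaussian tasks. The estimator sets the variance of the prior *exactly to zero* in all but logarithmically many directions. Exactness matters here. Enough data on the target task overcome a small prior variance, but no posterior can leave the support of its prior.

First, we prove a collapse inequality for arbitrary priors, with a universal constant that does not depend on the dimension, the spectrum or the amount of data. Second, for diagonal Gaussian priors, we find the asymptotic variances and the point beyond which they all vanish. Finally, we deduce that the hyper-posterior targeted by PACOH-NN suffers *negative transfer* in a well-specified model. Matching the error rate of the exact objective with $m$ examples per task requires $L=\exp(\Omega(m^{1/b}))$.

## 2. Related work

We discuss PAC-Bayesian meta-learning first, then Monte Carlo objectives, and then the sources of our tools.

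### 2.1 PAC-Bayesian meta-learning

Bounds on the transfer error go back to Pentina and Lampert (2014) and Amit and Meir (2018). Ding et al. (2021) adapt the PACOH to few-shot targets. Riou et al. (2023) prove fast rates for a hyper-posterior built from exact marginal likelihoods, and ask when approximations preserve them. Pavasovic et al. (2023) point to the inflexibility of diagonal Gaussian priors. The obstruction found here comes from the estimator and persists with unlimited flexibility.

### 2.2 Monte Carlo objectives

The estimator is the importance-weighted bound of Burda et al. (2016), with the prior as proposal. Under moment conditions its gap is of order $1/L$ (Domke and Sheldon, 2018), and its maximizers are consistent when $L$ grows with the data (Chérief-Abdellatif et al., 2025). In high dimension, the weights degenerate unless $L$ is exponentially large (Bengtsson et al., 2008; Chatterjee and Diaconis, 2018; Daudel et al., 2023). These results control the value of the objective, or its maximizers in the limit. They do not distinguish small variances from zero variances. We know of no earlier bound on the rank of the maximizer in terms of $L$.

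### 2.3 Connections to rate-distortion theory and quantization

Lastras (2019) relates the optimization of priors to rate-distortion theory, and Lucas et al. (2019) study the loss of latent directions in linear autoencoders. Reverse water-filling and random coding are classical (Cover and Thomas, 2006). Error rates for Gaussian processes are known for both optimal and random codebooks (Luschgy and Pagès, 2004; Dereich et al., 2003).

The closest question concerns optimal *deterministic* codebooks of size $L$, which span a principal subspace (Tarpey et al., 1995). Luschgy and Pagès (2014) bound its dimension from below and discuss the conjectured value $(2/b)\log L$. We make no claim about that problem. Our samples are independent, so the prior has no a priori bound on its rank, and two samples can be arbitrarily close.

We use the first variation of Lindsay (1983), and a second-order condition of the kind that governs cluster splitting in Rose et al. (1990).

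## 3. Background: The PACOH and Its Estimator

This section recalls the objective and introduces the environment in which we study it.

### 3.1 Preliminaries and notation

An environment $\mathcal T$ generates $n$ tasks with datasets $S_1,\dots,S_n$ of size $m$. Given a prior $P$, the Gibbs learner returns $Q(dh)\propto P(dh)e^{-\beta\hat{\mathcal L}(h,S)}$, where $\hat{\mathcal L}$ is the empirical loss. The transfer error $\mathcal L(\mathcal Q,\mathcal T)$ is the expected risk of this learner on a fresh task when $P\sim\mathcal Q$.

PACOH-NN estimates the normalizing constant of $Q$ by
$$\hat Z(S,P)=\frac1L\sum_{l=1}^Le^{-\beta\hat{\mathcal L}(\theta_l,S)},\qquad\theta_1,\dots,\theta_L\ \text{i.i.d. from }P .$$
For a hyper-prior $\mathcal P$, the corresponding bound (Rothfuss et al., 2023, Section 7.3) is minimized by
$$\mathcal Q_L(dP)\propto\mathcal P(dP)\exp\Big(\alpha_n\sum_{i=1}^n\mathbb E_\theta\log\hat Z(S_i,P)\Big).\tag{1}$$
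The stochastic gradients of PACOH-NN are unbiased for the score of $\mathcal Q_L$. The two standard choices are $\alpha_n=1/(m+1)$ and $\alpha_n=1/(\sqrt{nm}+1)$. We use only that $n\alpha_n\to\infty$.

### 3.2 Gaussian environments

A task is a vector $w\sim\mathcal N(0,\operatorname{diag}(\kappa))$ in $\mathbb R^d$, with $\kappa_1\ge\dots\ge\kappa_d>0$. Its examples are $z\sim\mathcal N(w,I)$, and the loss is $\frac12|z-h|^2$. The sample mean $Y$ of a random task has law $\mathcal N(0,\Lambda)$, where
$$\Lambda=\operatorname{diag}(\lambda_k),\qquad\lambda_k=\kappa_k+1/m .$$
Put $\tau=1/\beta$. Up to an additive constant, $\tau\,\mathbb E\log\hat Z(S,P)$ equals
$$J(P)=\mathbb E\Big[\tau\log\sum_{l=1}^Le^{V_l/\tau}\Big],\qquad V_l=\langle\theta_l,Y\rangle-\tfrac12|\theta_l|^2 .\tag{2}$$
Thus $J$ is the objective with infinitely many tasks.

We call coordinate $k$ *active* under $P$ if $P(h_k\ne0)>0$. The *power-law environment* has $\kappa_k=k^{-b}$ with $b>1$, and $\beta=m$. There, the exact marginal likelihood is maximized by the true task distribution, under which every coordinate is active.

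The objective (2) also arises in neural network regression. Suppose that the tasks are draws from a Gaussian process, observed with Gaussian noise at $m$ common inputs. After scaling and rotation, $Y$ is the vector of labels and $\theta_l$ is the vector of predictions of the $l$-th sampled network. If the architecture can interpolate, optimizing over all priors on its weights is the same as optimizing (2) over all priors on $\mathbb R^m$.

## 4. The Priors Selected by the $L$-Sample Bound

We treat arbitrary priors first and diagonal Gaussian priors second. Maximizers exist in both classes. All proofs are in Appendix A.

### 4.1 Arbitrary priors

Write $\chi(x)=x-1-\log x\ge0$.

**Theorem 1 (Collapse of arbitrary priors).** *There is a universal constant $C$ with the following property. Let $L\ge2$, $\tau>0$ and $\lambda_1\ge\dots\ge\lambda_d>0$, and let $P$ maximize $J$ over all probability measures on $\mathbb R^d$. If coordinate $k$ is active, then*
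$$\sum_{j=2}^k\chi(\lambda_k/\lambda_j)\le C\log L .\tag{3}$$

In particular, only $O(\log L)$ coordinates can have twice the variance of an active coordinate.

The reason is as follows. Spreading the prior in some direction worsens the average sample, and it pays off only when several samples compete for the best fit. If it pays off in a weak direction, it would pay off more in every direction where the competitors leave a larger residual. At the optimum, all stronger directions must therefore be resolved down to variance $\lambda_k$. Inequality (3) limits how much of this $L$ samples can do.

### 4.2 Diagonal Gaussian priors

PACOH-NN uses the priors $\mathcal N(\mu,\operatorname{diag}(s))$, and we allow $s_k=0$. Define the *water level* $\vartheta$ and the integer $r$ by
$$R(\vartheta):=\frac12\sum_{k}\log_+\frac{\lambda_k}{\vartheta}=\log L,\qquad r=\#\{k:\lambda_k>\vartheta\}.$$

**Theorem 2 (Collapse of Gaussian priors).** *Let $(\mu,s)$ maximize $J$ over diagonal Gaussian priors.*

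*(a) For all $L,d\ge2$ and all $\tau$ and $\Lambda$, we have $\mu=0$, and $s_k=0$ whenever $\lambda_k\le6\lambda_2L^{-8}$.*

*(b) In the power-law environment, let $L\to\infty$, and let $m$ and $d$ vary so that $r<d$ and $r^b=O(m)$. Then*
$$\sum_{k}\chi\Big(\frac{\max(\lambda_k,\vartheta)}{s_k+\vartheta}\Big)=o(r).\tag{4}$$
*Moreover, the number of active coordinates and the index of the last one are both $(1+o(1))r$.*

Equation (4) says that $s_k\approx(\lambda_k-\vartheta)_+$ on average. This is reverse water-filling at rate $\log L$, whereas the exact objective gives $s_k=\lambda_k-1/m$. The last assertion is the delicate one, because (4) alone would permit infinitely many tiny variances.

If $(\log L)^b=o(m)$ and $d/\log L\to\infty$, then $R(\lambda_k)\sim bk/2$ for $k\asymp\log L$. The hypotheses of (b) then hold, and
$$r\sim\frac2b\log L .$$

**Corollary 3 (Logarithmic rank).** *In the power-law environment there is a constant $C_b$ such that the following holds for all $L\ge2$, all $m\ge(C_b\log L)^b$ and all $d$. Every maximizer of $J$, over all priors or over diagonal Gaussian priors, is supported on the coordinates $k\le C_b\log L$.*

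*The order is optimal in both classes. If $L\to\infty$ with $(\log L)^b=o(m)$ and $d/\log L\to\infty$, the support spans $\Omega(\log L)$ dimensions.*

## 5. Comparison with Per-Task Learning

We now turn from the prior to its predictions. Let
$$\mathcal E(\mathcal Q)=\mathcal L(\mathcal Q,\mathcal T)-d/2=\tfrac12\,\mathbb E|h-w|^2$$
be the excess transfer error, and write $\mathcal E(P)$ when $\mathcal Q$ is a point mass. Following Rothfuss et al. (2023), the hyper-prior $\mathcal P$ is a centered spherical Gaussian on $(\mu,\log\sqrt s)$, and per-task learning draws its prior from $\mathcal P$.

**Theorem 4 (Negative transfer).** *In the power-law environment, let $L\ge2$, $m\ge(C_b\log L)^b$ and $d\ge3C_b\log L$. Then, almost surely,*
$$\liminf_{n\to\infty}\mathcal E(\mathcal Q_L)\ge c_b(\log L)^{1-b},\tag{5}$$
*where $c_b>0$ depends only on $b$. The same lower bound holds for every maximizer of $J$ over all priors. In contrast,*
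$$\mathcal E(\mathcal P)\le C_{\mathcal P}\,\frac dm,\qquad\mathcal E\big(\mathcal N(0,\operatorname{diag}\kappa)\big)\le C_b'\,m^{-(b-1)/b},\tag{6}$$
*where $C_{\mathcal P}$ depends only on the variance of the hyper-prior.*

For fixed $L$ and $d$, the ratio of the meta-learner's limiting error to that of per-task learning therefore grows at least linearly in $m$. In high dimension, attaining the second rate in (6) requires $\log L=\Omega(m^{1/b})$.

This is consistent with the comparison in Rothfuss et al. (2023, Section 5), which concerns upper bounds for the exact PACOH. The $L$-sample bound is valid too, but its slack depends on the prior strongly enough to change the support of the optimum.

## 6. Summary and Critical Discussion

In Gaussian environments with polynomially decaying spectrum, the number of Monte Carlo samples determines the capacity of the learned prior. With $L$ samples, the base learner can adapt in order $\log L$ directions. Richer priors, such as normalizing flows, do not remove this limit at their unrestricted optimum.

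Our results concern global maximizers, Gaussian tasks and a fixed noise level. Theorem 2 also assumes that the axes of the prior agree with those of the environment. In Theorem 4 the number of tasks tends to infinity first. With few tasks, the hyper-prior can keep the variances away from zero, so the theorem does not conflict with the published experiments. We have not optimized the non-asymptotic constants, and we do not determine the sharp rank constant for arbitrary priors.

## Appendix A. Proofs and Derivations

### A.1 Common notation and existence

Let $\Phi=\tau\log\sum_le^{V_l/\tau}$, and let $W_l=e^{(V_l-\Phi)/\tau}$ be the normalized weights. Differentiation gives
$$\nabla_{\theta_1}\Phi=W_1(Y-\theta_1),\qquad\partial^2_{\theta_{1j}}\Phi=\tfrac1\tau W_1(1-W_1)(Y_j-\theta_{1j})^2-W_1,\tag{7}$$
$$\partial_{Y_k}W_1=\tfrac1\tau W_1\Big(\theta_{1k}-\sum_lW_l\theta_{lk}\Big).\tag{8}$$
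With the logistic density $\varphi(x)=e^x/(1+e^x)^2$, put $\tilde W=\varphi((V_1-V_2)/\tau)$. This is the product of the two weights when only two samples are drawn, and
$$W_1W_2=\tilde W\,(W_1+W_2)^2\le\tilde W .\tag{9}$$

We have $\Phi\le|Y|^2/2+\tau\log L$. Extend $\Phi$ to the one-point compactification of $\mathbb R^d$ by setting $V_l=-\infty$ when $\theta_l=\infty$. By Fatou's lemma, $J$ is upper semicontinuous on the compact set of probability measures on this space. It equals $-\infty$ if $P$ charges $\infty$, so a maximizer on $\mathbb R^d$ exists. On diagonal Gaussians, $J$ is continuous and tends to $-\infty$ as $|(\mu,s)|\to\infty$, so it has a maximizer there too.

### A.2 Proof of Theorem 1

We write $x\succeq y$ if $x\ge L^{-C}y$ for a universal $C$. Since $L\ge2$, this notation absorbs universal constants. The left side of (3) is nondecreasing in $k$, so we may take $k\ge2$ to be the last active coordinate.

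Steps 1 to 3 find a support point that wins reasonably often and has small residuals when it competes with other samples. Steps 4 and 5 compare this competition with that between only two samples. Step 6 applies a small-ball estimate.

**Step 1 (Optimality conditions).** Let $G(c)=\mathbb E[\Phi\mid\theta_1=c]$, a smooth function defined for all $c\in\mathbb R^d$. The function $\epsilon\mapsto J((1-\epsilon)P+\epsilon\delta_c)$ is a polynomial with derivative $L(G(c)-J(P))$ at zero. Hence $G\le J(P)=\int G\,dP$, and every point of $\mathcal C=\operatorname{supp}P$ maximizes $G$.

Put $\Phi_-=\tau\log\sum_{l\ge2}e^{V_l/\tau}$. Fatou's lemma gives $\limsup_{|c|\to\infty}G(c)\le\mathbb E\Phi_-<J(P)$, so $\mathcal C$ is compact.

Write $\mathbb E_c$ for expectation with $\theta_1=c$, and set $p(c)=\mathbb E_cW_1$ and $f(c)=\mathbb E_c[W_1(1-W_1)]$. By (7), for all $c\in\mathcal C$ and all $j$,
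$$\mathbb E_c[W_1(Y-c)]=0,\qquad\mathbb E_c[W_1(1-W_1)(Y_j-c_j)^2]\le\tau p(c).\tag{10}$$

**Step 2 (Every support point has substantial weight).** Let $\operatorname{sp}(x)=\tau\log(1+e^{x/\tau})$, $M=V_1-\Phi_-$ and $\Gamma=J(P)-\mathbb E\Phi_-$. Then $\mathbb E_c\operatorname{sp}(M)\le\Gamma$ for all $c$, with equality on $\mathcal C$. Since $\operatorname{sp}(M)=-\tau\log(1-W_1)\ge\tau W_1$, averaging over $c\sim P$ gives $\Gamma\ge\tau/L$.

Convexity and positivity give $\operatorname{sp}(M+x)\ge W_1x_+$. Shift $\theta_1\sim P$ by $\pm t$ in its first coordinate and average over the two signs. By exchangeability,
$$\Gamma\ge\frac1{2L}\Big(t\,\mathbb E\min_l|Y_1-\theta_{l1}|-\frac{t^2}2\Big).$$
The minimum is at most $x$ with probability at most $Lx\sqrt{2/(\pi\lambda_1)}$, so its mean is at least $\sqrt{\pi\lambda_1/2}/(2L)$. Choosing $t$ equal to this number yields
$$\Gamma\ge\lambda_1/(11L^3).\tag{11}$$

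Let $p_0=\min_{\mathcal C}p>0$ and $\rho=\log(2/p_0)$. Because $W_1\le1$, Jensen's inequality gives
$$\mathbb E_c[W_1\zeta]\le p(c)\log\big(\mathbb E_ce^\zeta/p(c)\big)$$
for any variable $\zeta$ with a finite exponential moment. Taking $\zeta=\langle\Lambda^{-1}c,Y\rangle$ and using (10), we get
$$|\Lambda^{-1/2}c|^2\le2\rho,\qquad|c|^2\le2\lambda_1\rho\qquad(c\in\mathcal C).\tag{12}$$

Next take $\zeta=|\langle c-\theta_2,Y\rangle|/\lambda_1$, for which $\mathbb E_ce^\zeta\le2e^{4\rho}$. We have $M\le V_1-V_2\le\lambda_1(\zeta+\rho)$, and the elementary inequality $\operatorname{sp}(M)\le W_1(M_++2\tau)$. Hence $\Gamma\le p_0(6\lambda_1\rho+2\tau)$. With the two lower bounds on $\Gamma$, this gives $1\le p_0(66L^3\rho+2L)$. Therefore
$$p_0\succeq1,\qquad\rho=O(\log L).\tag{13}$$

**Step 3 (Choosing the support point).** Put $a_l=\theta_{lk}$. By (10), Gaussian integration by parts and (8),
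$$\mathbb E[W_1a_1^2]=\mathbb E[W_1a_1Y_k]=\frac{\lambda_k}\tau\Big(\mathbb E[a_1^2W_1(1-W_1)]-(L-1)\mathbb E[a_1a_2W_1W_2]\Big).$$
The last expectation is nonnegative. Indeed, with $\omega_l=e^{V_l/\tau}$, independence of the samples gives
$$\mathbb E[a_1a_2W_1W_2\mid Y]=\int_0^\infty u\,\mathbb E[a_1\omega_1e^{-u\omega_1}\mid Y]^2\;\mathbb E[e^{-u\omega_1}\mid Y]^{L-2}\,du .$$
Since coordinate $k$ is active, some $c\in\mathcal C$ therefore satisfies
$$\tau p(c)\le\lambda_kf(c).\tag{14}$$
From now on $\theta_1=c$ is fixed, and we write $p$, $f$ and $\mathbb E$ for $p(c)$, $f(c)$ and $\mathbb E_c$.

**Step 4 (Slices near $c$).** Let $X=\Lambda^{-1/2}Y$, $\bar c=\Lambda^{-1/2}c$ and $\psi(X)=\mathbb E[W_1\mid X]$. Then
$$\psi(x)=\mathbb E\Big(1+\sum_{l\ge2}e^{A_l(x)}\Big)^{-1},$$
where the $A_l=(V_l-V_1)/\tau$ are i.i.d. random affine functions of $x$. For a unit vector $e$, put $T=\langle e,X-\bar c\rangle$.

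We claim that if $\tau\le\lambda_1/(22L^3)$, there is $\delta\in(0,1]$ with $\delta\succeq1$ such that
$$\mathbb E[\psi^2\mid T=t]\succeq1\qquad\text{for all }e\text{ and all }|t|\le\delta .\tag{15}$$

*Large $L$.* Set $\delta=p^2/32$, $v=\sqrt{1+2\rho}$ and $\eta=\delta/(2v)$. Since $\eta\succeq1$, we have $\eta\ge(2/3)^{L-1}$ for all $L\ge L_0$, where $L_0$ is universal.

The density of $T$ is at most $1/2$, so $\mathbb E[\psi|T|]\ge p^2/4$. By (10), $\mathbb E[\psi T]=0$, so $\mathbb E[\psi T_+]\ge4\delta$. As $\mathbb ET^2\le v^2$,
$$4\delta\le\delta+2\eta v+v\,\mathbb P(T>\delta,\ \psi\ge2\eta)^{1/2}.$$
Thus $\mathbb P(\psi\ge2\eta\mid T=t_+)\ge16\eta^2$ for some $t_+>\delta$. The same holds for some $t_-<-\delta$.

Now put $B_u(x)=\mathbb E[1-\exp(-ue^{A_2(x)})]$. From $\psi=\int_0^\infty e^{-u}(1-B_u)^{L-1}du$ we obtain
$$\tfrac\eta2(1-B_\eta)^{L-1}\le\psi\le\eta+(1-B_\eta)^{L-1}.$$
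If $\psi\ge2\eta$ at two points, then $B_\eta\le q:=1-\eta^{1/(L-1)}\le1/3$ at both. On the segment between them, an affine function is at most its larger endpoint value, so $B_\eta\le2q$ there. Since $1-2q\ge(1-q)^3$, we get $\psi\ge\eta^4/2$ on the segment.

Apply this to the segments joining the sets $\{\psi\ge2\eta\}$ in the slices $t_-$ and $t_+$. By log-concavity of Gaussian measure (Prékopa, 1973), these segments meet every intermediate slice in a set of conditional probability at least $16\eta^2$. This proves (15) for $L\ge L_0$.

*Small $L$.* For $L<L_0$, the quantity $\rho$ is bounded by a universal constant. By (12),
$$\Gamma\le\tau+\mathbb E|V_1-V_2|\le\tau+\sqrt{\lambda_1}\,(1+\sqrt{2\rho})\,\mathbb E|c-\theta_2| .$$
By (11) and the assumption on $\tau$, the bounded variable $|c-\theta_2|/\sqrt{\lambda_1}$ has mean bounded away from zero. Hence it is at least $2\delta$ with probability at least $\delta$, for a universal $\delta>0$.

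On that event, $A_2(\bar c+te)\le0$ for $|t|\le\delta$. So $A_2\le0$ at one of any two points that are symmetric about $\bar c+te$. Every such pair therefore contains a point where $\mathbb P(A_2\le0)\ge\delta/2$, and at that point $\psi\ge(\delta/2)^{L-1}/L$.

Let $Z$ be the subset of the slice $\{T=t\}$ where this last bound holds. Let $\nu$ be the conditional law of $X$ on the slice, and let $\nu'$ be its reflection about $\bar c+te$. Then $\nu'$ is a translate of $\nu$ by at most $2|\bar c|$, and Cauchy–Schwarz gives
$$1\le\nu(Z)+\nu'(Z)\le2e^{2|\bar c|^2}\nu(Z)^{1/2}.$$
Together with (12), this proves (15).

**Step 5 (Comparison with two samples).** We show that
$$f\succeq\mathbb E\tilde W .\tag{16}$$
We have $f=(L-1)\mathbb E[W_1W_2]$. Also, $W_1+W_2$ is at least the weight of $c$ when $\theta_2$ is removed, and that weight has conditional mean at least $\psi$. By (9) and Jensen's inequality,
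$$\mathbb E[W_1W_2\mid X,\theta_2]\ge\tilde W\psi^2 .$$

Fix $\theta_2$, and put $\Delta=c-\theta_2$, $\sigma=|\Lambda^{1/2}\Delta|$ and $e=\Lambda^{1/2}\Delta/\sigma$. Then $V_1-V_2=\sigma(T-t_*)$ with $t_*=-|\Delta|^2/(2\sigma)$. If $\Delta=0$, take any $e$ and $t_*=0$. Since $k$ is the last active coordinate, $|t_*|\le\sigma/(2\lambda_k)$. Moreover, $\mathbb E[\tilde W\mid\theta_2]\le\min(1,\tau/\sigma)$.

If $\sigma\ge\delta\lambda_k$ or $\tau>\lambda_1/(22L^3)$, then (13) and (14) give
$$f\succeq\tau/\lambda_k\succeq\mathbb E[\tilde W\mid\theta_2].$$

Otherwise, $|t_*|\le\delta/2$ and (15) applies. The event $|T-t_*|\le\delta/2$ has probability $\succeq1$ by (12) and (13). Its indicator is positively correlated with $\tilde W$, because both are nonincreasing in $|T-t_*|$. Hence
$$\mathbb E[W_1W_2\mid\theta_2]\ge\mathbb E[\tilde W\psi^2\mid\theta_2]\succeq\mathbb E[\tilde W\mid\theta_2].$$
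Integrating the two cases over $\theta_2$ proves (16).

**Step 6 (Small-ball estimate).** Let
$$g=\exp\Big(-\tfrac12\sum_{j\le k}(\lambda_k^{-1}-\lambda_j^{-1})(Y_j-c_j)^2\Big).$$
By Jensen's inequality, (10), (14) and (9),
$$f\exp\Big(-\tfrac12\sum_{j\le k}(1-\lambda_k/\lambda_j)\Big)\le\mathbb E[W_1(1-W_1)g]\le L\,\mathbb E[\tilde Wg].$$

Given $\theta_2$ and $T$, the factor $\tilde W$ is fixed and $X$ is standard Gaussian on a hyperplane. In terms of $X$, the quadratic form in $g$ has matrix $D=\operatorname{diag}((\lambda_j/\lambda_k-1)_+)$. Let $D_e$ be its compression to $e^\perp$. Gaussian integration and eigenvalue interlacing give
$$\mathbb E[g\mid\theta_2,T]\le\det(I+D_e)^{-1/2}\le\prod_{j=2}^k(\lambda_k/\lambda_j)^{1/2}.$$
Taking logarithms yields
$$\sum_{j=2}^k\chi(\lambda_k/\lambda_j)\le1+2\log(L\,\mathbb E\tilde W/f),$$
and (16) completes the proof. ∎

### A.3 Proof of Theorem 2(a)

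**Step 1 (Centering).** The quantity $|Y|^2/2-\Phi$ is strictly increasing in each $|Y_k-\theta_{lk}|$. Given $Y$, these variables are independent and strictly stochastically increasing in $|Y_k-\mu_k|$. That variable is in turn strictly stochastically increasing in $|\mu_k|$. Hence $\mu=0$.

**Step 2 (Hazard rates).** Let $\gamma_l$ be independent centered standard Gumbel variables, and put $U_l=V_l+\tau\gamma_l$. Given $V$, the mean of $\max_lU_l$ is $\Phi$, and index $l$ attains the maximum with probability $W_l$.

Given $Y=y$, the $U_l$ are i.i.d. with a smooth positive density $f_y$, distribution function $F_y$ and tail $\bar F_y=1-F_y$. Since $U_1$ is concave in $(\theta_1,\gamma_1)$ and this pair has a log-concave law, $\bar F_y$ is log-concave (Prékopa, 1973). So the hazard rate $h_y=f_y/\bar F_y$ is nondecreasing.

Adding $t$ to $V_2$ turns $\mathbb E[W_1\mid Y=y]$ into $\int f_y(u)F_y(u-t)F_y(u)^{L-2}du$. Differentiating at $t=0$ gives
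$$L(L-1)\,\mathbb E[W_1W_2]=\tau\,\mathbb E\,h_Y(U_{(2)}),$$
where $U_{(2)}$ is the second largest $U_l$. As $U_{(2)}\ge\min(U_1,U_2)$, comparison with the case $L=2$ yields
$$N\,\mathbb E[W_1W_2]\ge\mathbb E\tilde W,\qquad N=\tbinom L2 .\tag{17}$$

**Step 3 (The first two coordinates).** The right derivative of $J$ in $s_j$ equals $\frac L2\mathbb E\,\partial^2_{\theta_{1j}}\Phi$ and is nonpositive. Put $\zeta^2=\sum_{j\le2}(Y_j-\theta_{1j})^2$ with $\zeta\ge0$. By (7),
$$\mathbb E[W_1W_2\zeta^2]\le\tau/N .$$

Let $\tilde{\mathbb P}$ have density $\tilde W/\mathbb E\tilde W$, and put $\Delta=\theta_1-\theta_2$. Given $\theta_1$ and $\theta_2$, choose a unit vector $v$ in the first two coordinates with $v^\top\Lambda\Delta=0$. Then $\langle v,Y\rangle$ is conditionally independent of $\tilde W$ and has variance at least $\lambda_2$. Hence $\tilde{\mathbb P}(\zeta\le x)\le x\sqrt{2/(\pi\lambda_2)}$.

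The ratio $W_1W_2/\tilde W$ lies in $[0,1]$, and by (17) its $\tilde{\mathbb P}$-mean is at least $1/N$. The worst case places this mass on the smallest values of $\zeta$, so
$$\mathbb E[W_1W_2\zeta^2]\ge\mathbb E\tilde W\int_0^{1/N}\frac{\pi\lambda_2}2u^2\,du .$$
Therefore $\mathbb E\tilde W\le6N^2\tau/(\pi\lambda_2)$.

**Step 4 (An active coordinate).** Suppose $s_k>0$, and put $a_l=\theta_{lk}$. Stationarity under rescaling of the $a_l$, integration by parts, (8) and (9) give
$$\mathbb E\sum_lW_la_l^2=\mathbb E\Big[Y_k\sum_lW_la_l\Big]=\frac{\lambda_k}\tau N\,\mathbb E[W_1W_2\Delta_k^2]\le\frac{\lambda_k}\tau N\,\mathbb E[\tilde W\Delta_k^2].$$
Given $\Delta$, the difference $V_1-V_2$ is centered Gaussian with variance $\sum_j\Delta_j^2(\lambda_j+s_j/2)$. Thus $\mathbb E[\tilde W\mid\Delta]$ decreases in $\Delta_k^2$, and $\mathbb E[\tilde W\Delta_k^2]\le2s_k\mathbb E\tilde W$.

Each $|a_l|$ stochastically dominates a uniform variable on $[0,\sqrt{\pi s_k/2}]$. So the left side is at least $\mathbb E\min_la_l^2\ge\pi s_k/((L+1)(L+2))$. With Step 3 and $(L-1)^3(L+1)(L+2)\le L^5$, we conclude that
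$$\lambda_k\ge\frac{\pi^2\lambda_2}{12N^3(L+1)(L+2)}>\frac{6\lambda_2}{L^8}.\qquad∎$$

### A.4 Proof of Theorem 2(b)

We keep the notation of A.3 and write $J(s)$ for centered priors. Define $q_y$ by $\bar F_y(q_y(x))=e^{-x}$. Let $\xi$ be the maximum of $L$ independent standard exponential variables, independent of $Y$. Then $J(s)=\mathbb E\,q_Y(\xi)$. The following lemma produces the exact zeros.

**Lemma 5 (Pruning).** *Let $s'$ agree with $s$ in the first $a<d$ coordinates and vanish elsewhere. Let $H=h_Y(q_Y(\xi))$, computed under $s'$. If $\lambda_{a+1}\mathbb EH\le1$ and $s\ne s'$, then $J(s)<J(s')$.*

*Proof.* Passing from $s'$ to $s$ adds $\zeta=\sum_{k>a}(\theta_ky_k-\theta_k^2/2)$ to $U$, independently given $Y=y$. Let $u=q_y(x)$ and $h=h_y(u)$ under $s'$. Log-concavity gives
$$\mathbb P(U+\zeta>u+t)=\mathbb E\,\bar F_y(u+t-\zeta)\le e^{-x-ht}\,\mathbb Ee^{h\zeta}.$$
So the quantile at level $x$ increases by at most
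$$\frac{\log\mathbb Ee^{h\zeta}}h=\sum_{k>a}\Big[\frac{hs_ky_k^2}{2(1+hs_k)}-\frac{\log(1+hs_k)}{2h}\Big]<\sum_{k>a}\frac{s_k(hy_k^2-1)}{2(1+hs_k)}.$$
Now average over $Y$ and $\xi$. Since $H$ is independent of $Y_k$ for $k>a$, we may replace $Y_k^2$ by $\lambda_k$. Each resulting summand is concave in $H$, so its mean is nonpositive by Jensen's inequality. ∎

Rescale $\lambda$, $s$ and $\tau$ by $1/\vartheta$, so that $\vartheta=1$ and $\lambda_{r+1}\le1<\lambda_r$. Constants below may depend on $b$ and on the bound for $r^b/m$. The power law gives the following, for each fixed $\epsilon\in(0,1)$ and all large $L$:

- $\lambda_k\le((r+1)/k)^b$ for $k\le r$;
- $\lambda_k\ge1+c_\epsilon$ for $k\le(1-\epsilon)r$, and $\lambda_k\le1-c_\epsilon$ for $k\ge(1+\epsilon)r$;
- $\tau\le1-c$ and $\log L\asymp r$.

**Step 1 (The optimal value).** Since $\tau\le1$, we have $\Phi\le\log\sum_le^{V_l}$. Apply Jensen's inequality over the samples and use $\sum_{k\le r}\log\lambda_k=2\log L$. For every $s$,
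$$2J(s)\le2\log L+\sum_k\Big[\frac{s_k\lambda_k}{1+s_k}-\log(1+s_k)\Big]\le\sum_{k\le r}(\lambda_k-1)-\sum_k\chi\Big(\frac{\max(\lambda_k,1)}{1+s_k}\Big).\tag{18}$$

For a lower bound we use random coding with the variances $(\lambda_k-1-\epsilon)_+$. Restrict all vectors to the $r'\le r$ coordinates where these are positive. Couple $Y=\theta+\sqrt{1+\epsilon}\,Z$, with $Z$ standard Gaussian and independent of $\theta$. The log-density of this coupling with respect to the product of its marginals is
$$\iota=R(1+\epsilon)+\tfrac12\sum_{k\le r'}(Y_k^2/\lambda_k-Z_k^2).$$
Here $R(1+\epsilon)\le\log L-2\eta r$ for some $\eta=\eta(\epsilon)>0$. By chi-square tail bounds, the event
$$\mathcal G=\{\iota\le\log L-\eta r,\ \ |Y-\theta|^2\le r'+3\epsilon r\}$$
has probability $1-e^{-\Omega(r)}$ under the coupling.

Given $Y$, an independent sample satisfies $\mathcal G$ with probability at least $e^{\eta r}\,\mathbb P(\mathcal G\mid Y)/L$. So one of the $L$ samples does, except with probability $e^{-\Omega(r)}$. The fourth moment of $|Y-\theta_1|$ is polynomial in $r$. By Cauchy–Schwarz, $\mathbb E\min_l|Y-\theta_l|^2\le r'+3\epsilon r+o(1)$.

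Since $\Phi\ge\max_lV_l$ and $\epsilon$ is arbitrary,
$$2\max_sJ(s)\ge\sum_{k\le r}(\lambda_k-1)-o(r).\tag{19}$$
Together, (18) and (19) prove (4). In particular, only $o(r)$ of the first $r$ variances vanish.

Now fix $\epsilon$ and put $a=\lfloor(1+\epsilon)r\rfloor$. We may assume $a<d$. By Lemma 5, it remains to show that $\limsup\mathbb EH\le1$ for the maximizer truncated at $a$.

**Step 2 (The hazard in probability).** Fix $t\in(1,2)$ close enough to 1 that $t\tau$ stays bounded away from 1. Under the truncated prior, the cumulant-generating function of $U$ given $Y=y$ is
$$K(t)=\sum_{k\le a}\Big[\frac{t^2s_ky_k^2}{2(1+ts_k)}-\frac12\log(1+ts_k)\Big]+\log\mathbb Ee^{t\tau\gamma}.$$

The log-concave function $te^{tu-K(t)}\bar F_y(u)$ is a probability density. It is the density of the exponentially tilted $U$ minus an independent exponential variable of rate $t$. Its mean is $K'(t)-1/t$, its variance is $K''(t)+1/t^2$, and any mode $u_*$ satisfies $h_y(u_*)=t$.

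A mode of a unimodal law lies within $\sqrt3$ standard deviations of the mean (Johnson and Rogers, 1951). Chernoff's inequality therefore gives
$$-\log\bar F_y(u_*)\ge tK'(t)-K(t)-1-\sqrt{3(t^2K''(t)+1)}.\tag{20}$$
By (4) and $x\le2\chi(x)+2$,
$$\mathbb EK''(t)\le\sum_{k\le a}\Big(\frac{\lambda_k}{1+s_k}+\frac12\Big)+O(1)=O(r).$$
So the square root in (20) is $o(r)$ in probability.

Next, $tK'(t)-K(t)\ge\sum_{k\le r}i(t,s_k,y_k^2)$, where
$$i(t,s,v)=\frac12\Big[\log(1+ts)-\frac{ts}{1+ts}+\frac{t^2sv}{(1+ts)^2}\Big]\ge0 .$$
This function satisfies $i(1,\lambda-1,\lambda)=\frac12\log\lambda$ and $\partial_ti\ge ts^2/(2(1+ts)^2)$. Also, $\sum_{k<\eta r}\log\lambda_k=O(\eta\log(1/\eta)\,r)$. For a small enough fixed $\eta>0$, there is therefore $c_t>0$ with
$$\sum_{\eta r\le k\le r}i(t,\lambda_k-1,\lambda_k)\ge\log L+2c_tr .$$

On this range the $\lambda_k$ are bounded. By (4), $s_k=\lambda_k-1+o(1)$ uniformly outside a set of $o(r)$ indices, which we discard. Continuity of $i$ and Chebyshev's inequality for the $Y_k^2$ now show that the right side of (20) exceeds $\log L+c_tr$ with probability tending to one.

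Since $\xi=\log L+O_{\mathbb P}(1)$, we get $q_Y(\xi)\le u_*$ with probability tending to one. Hence $\mathbb P(H>t)\to0$.

**Step 3 (Uniform integrability).** By (4), there is a set $B\subset[r/4,r/2]$ of $n_0\asymp r$ indices on which $s_k$ and $\lambda_k$ are bounded above and away from zero. Put $D=|y_B-\theta_B|^2$.

The derivative of $U$ along the vector field $(y_B-\theta_B)/D$ equals one. Average over $\gamma$ and then integrate by parts in $\theta_B$. The singularity of the field is harmless for $n_0\ge3$. This gives
$$f_y(u)=\mathbb E\Big[\mathbf 1_{\{U>u\}}\frac{n_0-2+\sum_{k\in B}(y_k-\theta_k)\theta_k/s_k}{D}\Big]\le C(n_0+|y_B|^2)\,\mathbb E\big[\mathbf 1_{\{U>u\}}/D\big].$$

The variable $D$ stochastically dominates a constant times a chi-square variable with $n_0$ degrees of freedom. Thus $(\mathbb ED^{-n_0/4})^{4/n_0}\le C/n_0$, and Hölder's inequality yields
$$H\le C(1+|Y_B|^2/n_0)\,e^{4\xi/n_0}.$$
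Finally, $\mathbb Ee^{8\xi/n_0}\le(\mathbb Ee^{\xi/2})^{16/n_0}\le(2L)^{16/n_0}=O(1)$, so $\mathbb EH^2$ is bounded. With Step 2, this gives $\limsup\mathbb EH\le t$. Letting $t\downarrow1$ completes the proof. ∎

### A.5 Proof of Corollary 3

Let $k_0=\lceil A\log L\rceil$ for a large constant $A$. We may assume $m\ge k_0^b$ and $d\ge k_0$. For $j\le k_0/4$ we have $\lambda_{k_0}/\lambda_j\le1/2$. So both $R(\lambda_{k_0})$ and the left side of (3) at $k_0$ are at least $k_0/50$. For large $A$, Theorem 1 then excludes every $k\ge k_0$ in the class of all priors.

For diagonal priors, $R(\lambda_{k_0})>\log L$ gives $r<k_0\le d$ and $r^b\le m$. Theorem 2(b) applies along every such sequence with $L\to\infty$. Hence there is $L_1=L_1(b)$ such that no $k>2k_0$ is active when $L\ge L_1$. For $L<L_1$, Theorem 2(a) excludes every $k$ with $k^{-b}+1/m\le6\cdot2^{-b}L_1^{-8}$. A large enough $C_b$ covers both cases.

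For optimality, suppose that the support of a maximizer spans $q$ dimensions, and let $\Pi$ be the orthogonal projection onto its span. Then $V_l\le|\Pi Y|^2/2$, so
$$2J\le\sum_{k\le q}\lambda_k+2\tau\log L .$$
Compare this with (19) in the original scale, where $\vartheta\sim r^{-b}$ and $\tau\log L=o(r\vartheta)$. We obtain $\sum_{q<k\le r}k^{-b}\le(1+o(1))r^{1-b}$, which forces $q=\Omega(r)$. ∎

### A.6 Proof of Theorem 4

**Step 1 (Errors of fixed priors).** A Gibbs posterior is absolutely continuous with respect to its prior. By Corollary 3, every maximizer in either class therefore satisfies
$$\mathcal E(P)\ge\frac12\sum_{C_b\log L<k\le d}k^{-b}\ge c_b(\log L)^{1-b}=:e_0 .$$

For a diagonal Gaussian prior, put $g_k=s_k/(s_k+\tau)$, where $\tau=1/m$. Conjugacy gives
$$\mathcal E(P)=\frac12\sum_k\big[(1-g_k)^2(\mu_k^2+\kappa_k)+g_k^2\tau+g_k\tau\big]\le\frac1m\sum_k\Big(1+\frac{\mu_k^2+1}{8s_k}\Big).\tag{21}$$
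Integrating over $\mathcal P$ proves the first bound in (6). At $\mu=0$ and $s=\kappa$, the equality in (21) gives $\sum_k\kappa_k\tau/(\kappa_k+\tau)\le\sum_k\min(k^{-b},1/m)$, which proves the second.

**Step 2 (Concentration of the hyper-posterior).** For $\phi=(\mu,s)\in\mathbb R^d\times[0,\infty)^d$, let
$$F(y,\phi)=-\tau\,\mathbb E_\theta\log\frac1L\sum_le^{-|y-\theta_l|^2/(2\tau)}.$$
This function is nonnegative and continuous, and it tends to infinity as $|\phi|\to\infty$. Let $\bar F$ be its mean over $Y$, with minimum $F_*$, and let $F_n$ be its average over the training tasks. The minimizers of $\bar F$ are the maximizers of $J$, and (1) reads $\mathcal Q_L\propto\mathcal P\,e^{-n\alpha_n\beta F_n}$.

Fix $\epsilon>0$. By Step 1, the open set $O=\{\phi:\mathcal E(P_\phi)>e_0-\epsilon\}$ contains every minimizer. Its complement is compact in the one-point compactification, so $\inf_{O^c}\bar F\ge F_*+2\eta$ for some $\eta>0$.

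We now use the argument of Wald (1949). By monotone convergence, each point of $O^c$ has a neighborhood on which the infimum of $F(Y,\cdot)$ has mean above $F_*+3\eta/2$. A finite subcover and the strong law give, almost surely,
$$\liminf_n\,\inf_{O^c}F_n\ge F_*+3\eta/2 .$$

The nonempty open set $B=\{\bar F<F_*+\eta\}$ has positive hyper-prior mass. By Jensen's inequality and the strong law, the normalizing constant of $\mathcal Q_L$ is at least $\mathcal P(B)\exp(-n\alpha_n\beta(F_*+\eta+o(1)))$. Since $n\alpha_n\to\infty$, it follows that $\mathcal Q_L(O)\to1$ almost surely. As $\mathcal E\ge0$ and $\epsilon$ is arbitrary, (5) follows. ∎
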